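\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}

\begin{document}

\title[Exact functional weak laws under Gaussian copulas]{Necessary and sufficient conditions for functional weak laws under Gaussian copulas with bounded paths, and applications to weighted mean losses or gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60F17, 60B12; Secondary 60G15, 62G30, 91B82}
\keywords{Empirical process, time dependent process, pregaussian process, Gaussian copula, heavy tails, poverty index}

\begin{abstract}
Let $V(t)=f_t(X(t))$ be centered and square integrable, where the $f_t$ are arbitrary nondecreasing functions and $X$ is a bounded Gaussian process with unit variances, continuous or countably indexed. We prove that independent copies of $V$ satisfy the central limit theorem in the supremum norm if and only if $V$ is pregaussian and $\PP(\sup_t|V(t)|>y)=o(y^{-2})$. No smoothness of the $f_t$ and no oscillation condition is required. The equivalence fails, for suitable $f_t$, for every unbounded $X$ on a countable set. We deduce that, under such a copula, a weighted mean loss or gain statistic with regular weights, whose losses satisfy the same moment and tail conditions, obeys its functional weak law exactly when the candidate Gaussian limit is tight. Explicit criteria follow for the Sen, Kakwani, Shorrocks--Thon and Foster--Greer--Thorbecke indices.
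\end{abstract}

\maketitle

\section{Introduction and motivation}

A statistical office follows the incomes of $n$ households and, at each date, averages the shortfalls of those below the poverty line. An insurer does the same with the claims above a retention level. Both may weight each loss according to its rank. To compare all dates at once, they need a limit law for the whole curve of averages.

Lo, Sall and Mergane \cite{lsm} gathered such averages in the class of Weighted Mean Loss or Gain (WMLG) statistics. They sought a weak theory that is uniform in the time, the weight and the loss function. They gave sufficient conditions for bounded losses and left heavy tails for later study. Their conditions restrict mobility severely. Hypothesis (H2) of \cite{lsm}, used for the Kakwani and Shorrocks indices, bounds $\PP(Y(s)\le u<Y(t))$ by $K|t-s|^{1+r}$ for $u\ge0$, with $r>0$. By subdividing $[s,t]$, we see that this probability is then zero.

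We ask instead exactly when the functional weak law holds. We answer this for the usual model of mobility, in which the marginal laws are arbitrary and the ranks are driven by a Gaussian process.

Let $T$ be any index set, and let $\|\cdot\|$ be the supremum norm on $T$. An index $t$ may carry a date, a threshold, a loss function and a weight together. Our hypothesis on the dependence is the following.

\begin{itemize}
\item[(HX)] $\{X(t),t\in T\}$ is a centered Gaussian process with unit variances and bounded paths. The set $T$ is a countable union of sets on each of which the paths are continuous for $d_X(s,t)=\|X(s)-X(t)\|_2$.
\end{itemize}

\noindent The second sentence only serves measurability, and it is automatic for countable $T$. We put $m=\E\|X\|<\infty$ and $r(s,t)=\E X(s)X(t)$. Let $\gamma$ be the standard normal law and $\Psi(x)=\gamma((x,\infty))$. The rank $U(t)=\Psi(X(t))$ is uniform on $(0,1)$.

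An individual is marked at $t$ when $U(t)\in\mathcal M_t$, where $\mathcal M_t$ is an interval with endpoints $0$ and $H(t)$. The loss is $L(t)=\ell_t(U(t))$, where $\ell_t\ge0$ is nonincreasing and vanishes outside $\mathcal M_t$. This covers both classes of \cite{lsm}. Let $G_t$ be a distribution function, $Z(t)$ a threshold and $d\ge0$ a nondecreasing function.
\begin{itemize}
\item An income $Y(t)=G_t^{-1}(U(t))$ is marked if $Y(t)\le Z(t)$, with loss $d((Z(t)-Y(t))/Z(t))$.
\item A claim $Y(t)=G_t^{-1}(1-U(t))$ is marked if $Y(t)>Z(t)$, with loss $d(Y(t)-Z(t))$.
\end{itemize}
Take $n$ independent individuals, with ordered ranks $U_{1,n}(t)\le\dots\le U_{n,n}(t)$, of whom $Q_n(t)$ are marked. The WMLG statistic and its exact value are
\begin{equation}\label{wmlg}
J_n(t)=\frac1n\sum_{j=1}^{Q_n(t)}c_t\Big(\frac{Q_n(t)}n,\frac jn\Big)\ell_t(U_{j,n}(t)),\qquad
J(t)=\int_0^1c_t(H(t),u)\ell_t(u)\,du .
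\end{equation}
The weights and the losses will be subject to two hypotheses.

\begin{itemize}
\item[(HW)] For some $\beta\ge0$, $H(t)\ge\beta$ for all $t$. On $[\beta/2,1]\times[0,1]$, the functions $c_t(h,p)$ are nonnegative, nondecreasing in $h$, uniformly bounded and uniformly Lipschitz. The functions $W_t(h,p)=\int_0^pc_t(h,u)du$ are differentiable in $h$, and $|\partial_hW_t(h,p)-\partial_hW_t(h',p)|\le Cp|h-h'|$.
\item[(HL)] $\E L(t)^2<\infty$ for each $t$, and $y^2\PP^*(\|L\|>y)\to0$ as $y\to\infty$.
\end{itemize}

\noindent Nothing is assumed about the regularity of $G_t$, $Z(t)$, $\ell_t$ or $c_t$ in $t$.

The difficulty is already present for the unweighted mean of a process $V$. Two conditions are necessary for its central limit theorem (CLT): the Gaussian process with the covariance of $V$ must be tight, and $\PP^*(\|V\|>y)$ must be $o(y^{-2})$. They are sufficient in $L^p$ for $2\le p<\infty$ (Pisier and Zinn \cite{pz}), but not in the supremum norm \cite[Chapter 10]{lt}. There, the general characterizations involve the random geometry of the whole sample \cite{gz,tal}.

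The usable criteria add a local oscillation condition, as in Andersen, Gin\'e, Ossiander and Zinn \cite{agoz}. This is the basis of the results of Kuelbs, Kurtz and Zinn \cite{kkz} and Yang \cite{yang} on time-dependent empirical processes. For Gaussian data, Bartl and Mendelson bound the uniform error for step functions \cite{bm1} and for Lipschitz functions \cite{bm2}. Their bounds are sharp up to logarithms, which prevent a conclusion about tightness. Radulovi\'c and Wegkamp \cite{rw} and Mendelson and Zinn \cite{mz} obtain limit laws under pregaussian conditions by modifying the estimator.

We prove that under (HX) the two necessary conditions are sufficient for the ordinary sample mean, for all marginal laws. We also prove that boundedness of $X$ is exactly what this requires. Like \cite{rw,mz}, we use a modified empirical measure, but only as a tool. Ours is built from a maximal function, dominates the empirical distribution function outside the extreme tail, and has subgaussian increments in the metric of the limit. Monotonicity then traps the sample mean between two tight processes, up to a negligible error.

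\section{Our results}

A centered process $V$ is \emph{pregaussian} if the centered Gaussian process $\G$ with the same covariance has a tight version in $\ell^\infty(T)$. Convergence in $\ell^\infty(T)$ always means weak convergence to a tight limit, in the sense of \cite{vw}. Stars denote outer probability and expectation. Constants $C$ may change from line to line. We put
\[
\omega(x)=\min\{x,\log^2(e+x)\}.
\]

\begin{theorem}\label{main}
Assume (HX). Let $V(t)=f_t(X(t))$, where each $f_t$ is nondecreasing, $\E V(t)=0$ and $\E V(t)^2<\infty$. Let $\alpha_n=n^{-1/2}(V_1+\dots+V_n)$, where the $V_j$ are independent copies of $V$, and let $q(y)=\PP^*(\|V\|>y)$. Then $\alpha_n$ converges in $\ell^\infty(T)$ if and only if
\[
V\text{ is pregaussian}\qquad\text{and}\qquad\lim_{y\to\infty}y^2q(y)=0 .
\]
Moreover, for every $n$,
\begin{equation}\label{ineq}
\E^*\|\alpha_n\|\le C_m\,\E\|\G\|+\frac C{\sqrt n}\int_0^\infty\omega(nq(y))\,dy ,
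\end{equation}
where $C_m$ depends only on $m$ and $C$ is absolute. The last term is at most an absolute multiple of $\sup_yy\sqrt{q(y)}$.
\end{theorem}

The next theorem shows that boundedness cannot be weakened. For independent coordinates, the gap between the pregaussian property and the CLT is classical \cite{dd}.

\begin{theorem}\label{converse}
Let $T$ be countable, and let $X$ be a centered Gaussian process with unit variances that is not almost surely bounded. There are nondecreasing functions $f_t$, with $|f_t|\le1$, such that $V(t)=f_t(X(t))$ is centered and pregaussian, while $\PP(\|\alpha_n\|\ge\sqrt n/2)\ge1/2$ for every $n$.
\end{theorem}

\begin{theorem}\label{wmlgthm}
Assume (HX), (HW) and (HL). Put $S_t(y)=\PP(L(t)>y)$ and
\begin{align*}
\kappa(t)&=\int_0^\infty\partial_hW_t(H(t),S_t(y))\,dy,\\
g(t)&=\int_0^{L(t)}c_t(H(t),S_t(y))\,dy+\kappa(t)1_{(U(t)\in\mathcal M_t)} .
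\end{align*}
Then $\sqrt n(J_n-J)$ converges in $\ell^\infty(T)$ if and only if $g-\E g$ is pregaussian. The limit is then the centered Gaussian process $\G$ with covariance $\mathrm{Cov}(g(s),g(t))$.
\end{theorem}

\subsection{Tools}

Write $\X(t)=(X_1(t),\dots,X_n(t))$, a standard Gaussian vector of $\R^n$. Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|_{\psi_2}$ the subgaussian norm. For functions on $\R$, $\|\cdot\|_2$ is the norm of $L^2(\gamma)$. We use two known facts.

\smallskip
\noindent\textbf{(F1)} \emph{Talagrand's comparison theorem} \cite[Theorems 8.5.5 and 8.6.1]{ver}. Let $\Gamma$ be a centered Gaussian process whose index set has $L^2$ diameter $\Delta$. If a separable process $\zeta$ satisfies $\|\zeta_s-\zeta_t\|_{\psi_2}\le\|\Gamma_s-\Gamma_t\|_2$, then
\[
\PP\Big(\sup_{s,t}|\zeta_s-\zeta_t|>C\big(\E\sup_t\Gamma_t+\Delta\sqrt v\big)\Big)\le2e^{-v},\qquad v>0.
\]
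Suppose that $\Gamma$ is tight. Cover its index set by a minimal number $N(\delta)$ of balls of radius $\delta$, and apply this bound in each ball. Since $\delta^2\log N(\delta)\to0$ \cite[Corollary 3.19]{lt}, for each $\eta>0$ there is a map $\pi$ with finite range, depending only on $\Gamma$ and $\eta$, such that
\begin{equation}\label{net}
\E\sup_t|\zeta_t-\zeta_{\pi(t)}|\le\eta .
\end{equation}
In particular, a centered Gaussian process is tight if its increments are dominated by those of a tight one.

\smallskip
\noindent\textbf{(F2)} If $A:\R^n\to\R$ is $1$-Lipschitz, then $\|A(\X(s))-A(\X(t))\|_{\psi_2}\le Cd_X(s,t)$. This is Schechtman's argument \cite{sch}. Write the two vectors as $M+D$ and $M-D$, where $M$ and $D$ are independent and the coordinates of $D$ have variance $d_X^2/4$. Given $M$, the difference is an odd $2$-Lipschitz function of $D$, so Gaussian concentration applies.

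\smallskip
The sample processes to which we apply (F1) are continuous functions of $(\X(t),f_t)\in\R^n\times L^2(\gamma)$. Under (HX), $(T,d_X)$ is totally bounded, so their suprema over any subset of $T$ reduce to a fixed countable subset.

For $x\in\R^n$, let $F_x$ be the empirical distribution function of $\Psi(x_1),\dots,\Psi(x_n)$. The next two lemmas are the core of the argument. They are proved in the Appendix.

\begin{lemma}\label{majorant}
Let $K\ge48$ and $n\ge1$. To each $x\in\R^n$ one can associate a distribution function $\bar F_x$ on $[0,1]$, with density at most $3K$, such that the functionals
\[
\Lambda_f(x)=\sqrt n\int_0^1f(\Psi^{-1}(u))\,(\bar F_x'(u)-1)\,du,\qquad f\in L^2(\gamma),
\]
have the following properties, where $\xi$ is standard Gaussian in $\R^n$.
\begin{itemize}
\item[(a)] $\bar F_x(u)\ge\min\{F_x(u),Ku\}$ for all $u\in[0,1]$.
\item[(b)] If $f$ is a polynomial, $\Lambda_f$ is Lipschitz with constant $C_K\|f'\|_2$.
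\item[(c)] $\|\Lambda_f(\xi)\|_{\psi_2}\le C_K\|f\|_2$.
\item[(d)] For fixed $f$, $\Lambda_f(\xi)-n^{-1/2}\sum_j(f(\xi_j)-\int fd\gamma)\to0$ in probability as $n\to\infty$.
\end{itemize}
\end{lemma}

Since $|\Lambda_f(x)|\le3K\sqrt n\|f\|_2$, property (b) also shows that $\Lambda_f(x)$ is jointly continuous in $(x,f)$.

\begin{lemma}\label{crowd}
Assume (HX). Let $\mathcal E$ be a family of pairs $(t,B)$, where $t\in T$ and $B$ is an upper half-line. Suppose that
\[
\PP^*\big(X(t)\in B\text{ for some }(t,B)\in\mathcal E\big)\le q\le\Psi(3).
\]
Then, with $N(t,B)=\#\{j\le n:X_j(t)\in B\}$ and an absolute constant $C$,
\[
\E^*\sup_{(t,B)\in\mathcal E}\big(N(t,B)-48n\gamma(B)\big)_+\le C\omega(nq).
\]
\end{lemma}

The last tool links the two norms of Lemma \ref{majorant} to the metric of the limit.

\begin{lemma}\label{hermite}
Let $f,\tilde f\in L^2(\gamma)$ be centered and nondecreasing, and put $\rho=\|f(X(s))-\tilde f(X(t))\|_2$. Then $\|f-\tilde f\|_2\le\sqrt2\rho$. If $d_X(s,t)>0$, there is a polynomial $P$ such that
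\[
\|f-P\|_2+d_X(s,t)\|P'\|_2\le C\rho .
\]
\end{lemma}

\begin{proof}
Write $r=r(s,t)=1-d_X^2/2$. If $r<0$, then $\E(\tilde f(X(t))\mid X(s))$ is nonincreasing in $X(s)$. The covariance of $f(X(s))$ and $\tilde f(X(t))$ is thus nonpositive. Hence $\rho^2\ge\|f\|_2^2+\|\tilde f\|_2^2$, and both claims hold with $P=0$.

Let $r\ge0$, and let $a_j$ and $\tilde a_j$ be the coefficients of $f$ and $\tilde f$ in the orthonormal Hermite basis. Then
\begin{equation}\label{herm}
\rho^2=\sum_{j\ge1}\big[r^j(a_j-\tilde a_j)^2+(1-r^j)(a_j^2+\tilde a_j^2)\big].
\end{equation}
This is at least $\frac12\sum(a_j-\tilde a_j)^2$, and also at least $C^{-1}\sum\min(1,jd_X^2)a_j^2$. Let $P$ be the part of $f$ of degree at most $d_X^{-2}$. Since $\|P'\|_2^2=\sum_{j\le d_X^{-2}}ja_j^2$, the result follows.
\end{proof}

Identity \eqref{herm} is valid for every $r\in[-1,1]$. As $1-r^j\le j(1-r)$, it gives, for absolutely continuous $f$,
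\begin{equation}\label{sob}
\|f(X(s))-f(X(t))\|_2\le\|f'\|_2\,d_X(s,t).
\end{equation}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{main}]
The necessity is classical \cite[Lemma 2.3.9]{vw}. For the rest, put $z_*=m/\Psi(3)$, so that $\PP(\|X\|\ge z_*)\le\Psi(3)$. Apply Lemma \ref{majorant} with $K=\max\{48,1/\Psi(z_*)\}$, and set
\[
\Lambda_n(t)=\Lambda_{f_t}(\X(t)),\qquad\rho(s,t)=\|V(s)-V(t)\|_2,\qquad\sigma=\sup_t\|V(t)\|_2 .
\]
We may assume that $\E\|\G\|<\infty$. Then $\sigma\le C\,\E\|\G\|$ is finite.

\emph{Step 1: the increments of $\Lambda_n$.} Let $P$ be the polynomial given by Lemma \ref{hermite} for $f=f_s$ and $\tilde f=f_t$. By linearity,
\begin{align*}
\Lambda_n(s)-\Lambda_n(t)={}&\big[\Lambda_P(\X(s))-\Lambda_P(\X(t))\big]\\
&+\Lambda_{f_s-P}(\X(s))-\Lambda_{f_s-P}(\X(t))+\Lambda_{f_s-f_t}(\X(t)).
\end{align*}
(If $d_X(s,t)=0$, only the last term is present.) We bound the bracket by Lemma \ref{majorant}(b) and (F2), and the other terms by Lemma \ref{majorant}(c). This gives, for every $n$,
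\begin{equation}\label{incr}
\|\Lambda_n(s)-\Lambda_n(t)\|_{\psi_2}\le C_K\,\rho(s,t).
\end{equation}
By (F1) and Lemma \ref{majorant}(c), $\E\|\Lambda_n\|\le C_K\E\|\G\|$.

\emph{Step 2: domination.} Let $p_t(y)=\PP(V(t)>y)$, and let $p_{t,n}(y)$ be its empirical version. The set $\{u:f_t(\Psi^{-1}(u))>y\}$ is an interval with endpoints $0$ and $p_t(y)$. Hence $p_{t,n}\le F_{\X(t)}(p_t)$, and
\[
\alpha_n(t)=\sqrt n\int_\R(p_{t,n}-p_t)\,dy,\qquad\Lambda_n(t)=\sqrt n\int_\R\big(\bar F_{\X(t)}(p_t)-p_t\big)\,dy .
\]
By Lemma \ref{majorant}(a), $p_{t,n}\le\bar F_{\X(t)}(p_t)+(p_{t,n}-Kp_t)_+$. Therefore
\begin{equation}\label{dom}
\alpha_n(t)\le\Lambda_n(t)+R_n,\qquad R_n=\sqrt n\,\sup_t\int_\R\big(p_{t,n}(y)-Kp_t(y)\big)_+dy .
\end{equation}

\emph{Step 3: the remainder.} The integrand in $R_n$ vanishes unless $p_t(y)<1/K$. In that case the half-line $B_{t,y}=\{f_t>y\}$ lies in $(z_*,\infty)$, and $y\ge-2\sigma$ by Chebyshev's inequality. We apply Lemma \ref{crowd} to these pairs $(t,B_{t,y})$, grouped according to $y$. For $-2\sigma\le y\le0$, we take $q=\Psi(3)$. For $2^i\le y<2^{i+1}$, $i\in\mathbb Z$, we take $q=\min\{\Psi(3),q(2^i)\}$. Summing over the groups, we get
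\[
\E^*R_n\le\frac{C\sigma\log^2(e+n)}{\sqrt n}+\frac C{\sqrt n}\int_0^\infty\omega(nq(y))\,dy .
\]
The last term equals $C\int_0^\infty\omega(nq(x\sqrt n))dx$. With $A=\sup_yy\sqrt{q(y)}$, its integrand is at most $\omega(A^2/x^2)$, whose integral is $CA$. If $y^2q(y)\to0$, dominated convergence gives $\E^*R_n\to0$.

\emph{Step 4: conclusion.} The variable $-V(t)$ is a nondecreasing function of $-X(t)$, so Steps 1--3 apply to $-\alpha_n$ as well. This proves \eqref{ineq}.

Now assume the two conditions of the theorem, and fix $\eta>0$. By \eqref{incr}, we can choose $\pi$ as in \eqref{net}, valid for every $n$ and for both signs. By \eqref{dom},
\[
\sup_t\big[\alpha_n(t)-\alpha_n(\pi(t))\big]\le\|\Lambda_n-\Lambda_n\circ\pi\|+\max_{s\in\pi(T)}|\Lambda_n(s)-\alpha_n(s)|+R_n .
\]
The first term has mean at most $\eta$. The other two tend to zero in outer probability, by Lemma \ref{majorant}(d) and Step 3. The same holds for $-\alpha_n$. Hence $\alpha_n$ is asymptotically tight, and the finite-dimensional CLT completes the proof \cite[Theorems 1.5.4 and 1.5.6]{vw}.
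\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Outside any given finite subset of $T$, there are finite sets $A$ for which $w=\E\max_AX$ is as large as we wish. Fix $n$ and let $w\to\infty$. For each unit vector $e\in\R^n$, the process $\langle\X(t),e\rangle$ is a copy of $X$. By Gaussian concentration, $w^{-1}\max_A\langle\X(t),e\rangle\to1$ in probability. Using finite nets of the unit sphere, we get $w^{-1}\max_A|\X(t)|\to1$ in probability.

Take $e=n^{-1/2}(1,\dots,1)$, and let $\hat t$ maximize $\langle\X(t),e\rangle$ on $A$. The two limits force $\X(\hat t)/w\to e$. Put $z=w/(2\sqrt n)$. For $w$ large, all coordinates of $\X(\hat t)$ exceed $z+1$ with probability at least $1/2$, and also $(2w+1)\sqrt{\Psi(z)}\le2^{-n}$.

In this way we choose disjoint finite sets $A_n$, with parameters $w_n$ and $z_n$. For $t\in A_n$, let $f_t(x)$ be $\min\{(x-z_n)_+,1\}$ minus its mean, which is at most $1/2$. Let $f_t=0$ for the other $t$. Then $\PP(\|\alpha_n\|\ge\sqrt n/2)\ge1/2$.

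By \eqref{sob} and the Sudakov--Fernique inequality,
\[
\E\max_{A_n}|\G|\le(2w_n+1)\sqrt{\Psi(z_n)}\le2^{-n}.
\]
So $\G$ lies almost surely in the separable space $c_0(T)$, and it is tight.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wmlgthm}]
Put $\delta_n=\sup_{t}\sup_{u\in[0,1]}|F_{\X(t)}(u)-u|$. The function
\[
A(x)=\Big(n\int_0^1(F_x^{-1}(p)-p)^2dp\Big)^{1/2}
\]
is $1$-Lipschitz, because $\Psi$ and sorting are contractions. Also $\E A(\X(t))^2=1/6$. By (F1) and (F2), $\E\sup_tA(\X(t))\le C(1+m)$.

If $F_x(u)-u=\delta>0$, then $p-F_x^{-1}(p)\ge p-u$ on $[u,u+\delta]$, so $A(x)^2\ge n\delta^3/3$. Negative deviations are symmetric. Hence $\delta_n=O_P^*(n^{-1/3})$.

Let $H_n=Q_n/n$, and let $S_n$ be the empirical version of $S$; we drop $t$ from the notation. Both $|H_n-H|$ and $|S_n-S|$ are at most $\delta_n$. With probability tending to one, $H_n\ge\beta/2$ for all $t$. Replacing $n^{-1}c(H_n,j/n)$ in \eqref{wmlg} by $W(H_n,j/n)-W(H_n,(j-1)/n)$, we obtain, uniformly in $t$,
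\[
J_n=\int_0^\infty W(H_n,S_n(y))\,dy+O_P^*(n^{-1}),\qquad J=\int_0^\infty W(H,S(y))\,dy .
\]
By (HW),
\begin{multline*}
\big|W(H_n,S_n)-W(H,S)-c(H,S)(S_n-S)-\partial_hW(H,S)(H_n-H)\big|\\
\le C\delta_n|S_n-S|+C\delta_n^2S .
\end{multline*}
The two linear terms integrate to $n^{-1}\sum_j(g_j-\E g)$. The integral of $\delta_n^2S$ is $O_P^*(n^{-2/3})$. For every $M>0$,
\[
\int_0^\infty|S_n-S|\,dy\le M\delta_n+\frac1n\sum_j(\|L_j\|-M)_++\E^*(\|L\|-M)_+ .
\]
By (HL), $\E^*(\|L\|-M)_+=o(1/M)$. Taking $M=\eta n^{1/6}$, with $\eta$ arbitrarily small, shows that the left side is $o_P^*(n^{-1/6})$, uniformly in $t$. Thus
\[
\Big\|\sqrt n(J_n-J)-n^{-1/2}\sum_j(g_j-\E g)\Big\|=o_P^*(1).
\]
By (HW), $0\le\kappa(t)\le C\,\E L(t)$. So $g(t)$ is a nondecreasing function of $X(t)$, and $0\le g(t)\le C(1+L(t))$. Theorem \ref{main} applies to $g-\E g$, and its tail condition holds by (HL).
\end{proof}

Changing the weights in \eqref{wmlg} by $o_P^*(n^{-1/2})$, uniformly in $j$ and $t$, does not affect Theorem \ref{wmlgthm}. We use this in the special cases below.

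\subsection{The Kakwani case}

The Kakwani statistic \cite{kak} of order $k\ge1$ is
\[
J_{k,n}(t)=\frac{Q_n(t)}{n\sum_{j\le Q_n(t)}j^k}\sum_{j=1}^{Q_n(t)}(Q_n(t)-j+1)^k\ell_t(U_{j,n}(t)).
\]
The Sen index \cite{sen} is the case $k=1$. Up to $O(1/Q_n)$, the weights are given by $c(h,p)=(k+1)(1-p/h)_+^k$. Let $J_k$ be the exact value. Here the criterion depends only on the copula.

\begin{theorem}\label{kakwani}
Assume (HX). Let $k\ge1$, $0\le L\le1$, $\E L(t)\ge\beta$ and $H(t)\le1-\beta$ for all $t$ and some $\beta>0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\sqrt n(J_{k,n}-J_k)$ converges in $\ell^\infty(T)$.
\item[(ii)] The centered Gaussian process with covariance $\arcsin r(s,t)$ is tight.
\item[(iii)] $\sqrt n(F_{\X(t)}(u)-u)$ converges in $\ell^\infty(T\times[0,1])$.
\item[(iv)] For any set $\Theta$, the functional weak law holds in $\ell^\infty(T\times\Theta)$ for every family of statistics \eqref{wmlg} built on the ranks $U(t)$, whose marked sets, losses and weights depend on $(t,\theta)$, which satisfies (HW) and has uniformly bounded losses.
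\end{itemize}
\end{theorem}

\begin{proof}
We have $H\ge\E L\ge\beta$, and $W(h,p)=hA(p/h)$ with $A(v)=1-(1-v)_+^{k+1}$. So $|\partial_h^2W|=p^2h^{-3}|A''(p/h)|\le Cp$ almost everywhere, and (HW) holds. Furthermore,
\[
\kappa(t)=k(k+1)\int_0^1v(1-v)^{k-1}\ell_t(vH(t))\,dv .
\]
As $\ell_t\ge\beta/2$ on $(0,\beta/2)$, we get $\inf_t\kappa(t)>0$.

Write $X(s)$ and $X(t)$ as $M\pm D$, as in (F2). A level $z$ separates them with probability $\PP(|M-z|<|D|)$. This is at most $Cd_X$ for every $z$, and at least $d_X/C_\beta$ when $\beta\le\Psi(z)\le1-\beta$. The squared metric of the process in (ii) is $2\arccos r$, which is also of the order of $d_X$.

Let $f_t(X(t))=g(t)-\E g(t)$, and let $\rho$ be the metric of this process. The function $f_t$ has a jump of size at least $\kappa(t)$ at $\Psi^{-1}(H(t))$. By Lemma \ref{hermite},
\[
d_X(s,t)\le C\|f_t(X(s))-f_t(X(t))\|_2^2\le C\rho(s,t)^2 .
\]
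So (i) implies (ii), by Theorem \ref{wmlgthm} and (F1).

Assume (ii), and take $T\times\Theta$ as the index set; (HX) still holds. The corresponding functions $f_t$ are monotone and uniformly bounded. Writing them as mixtures of step functions gives
\[
\rho(s,t)\le C\sqrt{d_X(s,t)}+\|f_s-f_t\|_2 .
\]
A uniformly bounded class of monotone functions is Donsker, hence pregaussian \cite[Theorems 2.7.5 and 2.5.6]{vw}. So $\rho$ is dominated by the metric of a sum of two independent tight Gaussian processes, and Theorem \ref{wmlgthm} gives (iv).

Finally, (i) and (iii) are cases of (iv), and (iii) at $u=1/2$ gives (ii).
\end{proof}

\section{The Shorrocks--Thon-like case}

Suppose that the weight is a fixed nonnegative Lipschitz function $c(p)$. The Shorrocks--Thon index \cite{sho} has $c(p)=2(1-p)$, and the Foster--Greer--Thorbecke (FGT) indices \cite{fgt} have $c=1$. Then (HW) holds with $\beta=0$, and $\kappa=0$. The smoothness of the loss now matters.

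\begin{theorem}\label{shorrocks}
(a) Assume (HX) and (HL), and let $X$ be tight in $\ell^\infty(T)$. Let $L(t)=\phi(X(t))$ for one nonnegative, nondecreasing, absolutely continuous function $\phi$ with $\phi'\in L^2(\gamma)$. Then $\sqrt n(J_n-J)$ converges in $\ell^\infty(T)$ for every such weight $c(p)$.

(b) Let $X$ be stationary and continuous on $T=[0,1]$, with
\[
d_X(s,t)\asymp\big(\log(e/|s-t|)\big)^{-a},\qquad a>1/2 .
\]
Let the incomes be $Y=e^{-X}$, with a constant poverty line $Z>0$. The FGT index with loss $(1-Y/Z)^\alpha1_{(Y\le Z)}$, $\alpha\ge0$, obeys the functional weak law if and only if $a(2\alpha+1)>1$. With the loss $(1-Y/Z)_+$, the Shorrocks--Thon index always obeys it, while the Sen and Kakwani indices obey it if and only if $a>1$.
\end{theorem}

\begin{proof}
(a) The variable $g(t)$ is a fixed Lipschitz function of $L(t)$. By \eqref{sob}, its metric is at most $Cd_X$, so Theorem \ref{wmlgthm} applies.

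(b) The FGT loss is $\phi(X(t))$, with $\phi(x)=(1-e^{z-x})^\alpha1_{(x\ge z)}$ and $z=-\log Z$. As $h\to0$, the integral $\int(\phi(x+h)-\phi(x-h))^2dx$ is of order $h^{2\alpha+1}$, $h^2\log(1/h)$ or $h^2$, according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. Its part over $|x-z|\le1$ has the same order. The decomposition $M\pm D$ then gives the same orders for $\rho^2$, with $d_X$ in place of $h$.

By the Dudley--Fernique theorem \cite[Chapters 11 and 13]{lt}, a stationary Gaussian process with metric of order $(\log(e/|s-t|))^{-b}$ is tight if and only if $b>1/2$. This proves the claim on the FGT indices. The other claims follow in the same way from (a) and Theorem \ref{kakwani}.
\end{proof}

Part (a) includes heavy tails. For Pareto claims $Y(t)=U(t)^{-1/b}$ with $b>2$, the loss $(Y(t)-Z)_+$ has $\phi'\in L^2(\gamma)$, and (HL) follows from the Gaussian concentration of $\|X\|$.

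Part (b) measures the gain over the oscillation method. By Theorem \ref{kakwani}, the time-dependent empirical process converges exactly when $a>1$. The L condition of \cite{kkz} forces $a>3/2$, as we now check.

That condition asks for the metric of a tight Gaussian process such that $U$ oscillates by $O(\varepsilon^2)$ on each ball of radius $\varepsilon$, with probability $1-O(\varepsilon^2)$. Cover $[0,1]$ by at most $e^M$ such balls, where $M\to\infty$ and $M=o(\varepsilon^{-2})$. One ball contains $e^M$ points of a grid of mesh $e^{-2M}$. By Sudakov's minoration, the oscillation on that ball exceeds a multiple of $M^{1/2-a}$ with probability bounded away from zero. Hence $M^{1/2-a}\le C\varepsilon^2$, and so $a>3/2$.

\section{Estimation of the WMLG statistic variation}

As in \cite{lsm}, let $\Delta J(t,s)=J(s)-J(t)$ and $\Delta RJ(t,s)=\Delta J(t,s)/J(t)$. Let $\Delta J_n$ and $\Delta RJ_n$ be their empirical versions.

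\begin{theorem}
Assume (HX), (HW), (HL) and $\inf_tJ(t)>0$. Each of the processes $\sqrt n(\Delta J_n-\Delta J)$ and $\sqrt n(\Delta RJ_n-\Delta RJ)$ converges in $\ell^\infty(T^2)$ if and only if $g-\E g$ is pregaussian. The limits are
\[
\G(s)-\G(t)\qquad\text{and}\qquad\frac{\G(s)}{J(t)}-\frac{J(s)\G(t)}{J(t)^2}.
\]
\end{theorem}

\begin{proof}
The function $J$ is bounded, so sufficiency follows from Theorem \ref{wmlgthm} and the delta method. Conversely, fix $t$, and write $J_n(s)$ as $J_n(t)+\Delta J_n(t,s)$ or as $J_n(t)(1+\Delta RJ_n(t,s))$. Either convergence makes $\sqrt n(J_n-J)$ asymptotically tight. Its finite-dimensional laws converge, by Theorem \ref{wmlgthm} applied to finite sets. So it converges, and $g-\E g$ is pregaussian.
\end{proof}

These limits give confidence bands that hold for all pairs of dates together. A target such as the halving of poverty can thus be tested between dates chosen after seeing the data.

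\section{Conclusion}

For monotone transforms of a bounded Gaussian process, the functional CLT has only two obstacles: a limit that is not tight, and a supremum whose tail is too heavy. Under (HX), (HW) and (HL), this decides the functional weak law for both threshold classes of WMLG statistics. We have not treated other copulas, nonmonotone losses or estimated thresholds. Properties (a), (c) and (d) of Lemma \ref{majorant} concern a single cross-section, and they may be useful for other models of mobility.

\begin{thebibliography}{99}

\bibitem{agoz} N. T. Andersen, E. Gin\'e, M. Ossiander and J. Zinn (1988). The central limit theorem and the law of iterated logarithm for empirical processes under local conditions. \emph{Probab. Theory Related Fields} 77, 271--305.

\bibitem{bm1} D. Bartl and S. Mendelson (2023). Empirical approximation of the gaussian distribution in $\R^d$. arXiv:2309.02013.

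\bibitem{bm2} D. Bartl and S. Mendelson (2026). On the structure of marginals in high dimensions. arXiv:2603.17291.

\bibitem{dd} M. Durst and R. M. Dudley (1981). Empirical processes, Vapnik--Chervonenkis classes and Poisson processes. \emph{Probab. Math. Statist.} 1, 109--115.

\bibitem{fgt} J. Foster, J. Greer and E. Thorbecke (1984). A class of decomposable poverty measures. \emph{Econometrica} 52, 761--766.

\bibitem{gz} E. Gin\'e and J. Zinn (1984). Some limit theorems for empirical processes. \emph{Ann. Probab.} 12, 929--989.

\bibitem{kak} N. Kakwani (1980). On a class of poverty measures. \emph{Econometrica} 48, 437--446.

\bibitem{kkz} J. Kuelbs, T. Kurtz and J. Zinn (2013). A CLT for empirical processes involving time-dependent data. \emph{Ann. Probab.} 41, 785--816.

\bibitem{lt} M. Ledoux and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem{lsm} G. S. Lo, S. T. Sall and P. D. Mergane (2013). Functional weak laws for the weighted mean losses or gains and applications. arXiv preprint.

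\bibitem{mz} S. Mendelson and J. Zinn (2006). Modified empirical CLT's under only pre-Gaussian conditions. \emph{IMS Lecture Notes Monogr. Ser.} 51, 173--184.

\bibitem{pz} G. Pisier and J. Zinn (1978). On the limit theorems for random variables with values in the spaces $L_p$ ($2\le p<\infty$). \emph{Z. Wahrsch. Verw. Gebiete} 41, 289--304.

\bibitem{rw} D. Radulovi\'c and M. Wegkamp (2000). Weak convergence of smoothed empirical processes: beyond Donsker classes. In \emph{High Dimensional Probability II}, Birkh\"auser, 89--105.

\bibitem{sch} G. Schechtman (2006). Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Adv. Math.} 200, 125--135.

\bibitem{sen} A. Sen (1976). Poverty: an ordinal approach to measurement. \emph{Econometrica} 44, 219--231.

\bibitem{sho} A. F. Shorrocks (1995). Revisiting the Sen poverty index. \emph{Econometrica} 63, 1225--1230.

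\bibitem{tal} M. Talagrand (1987). Donsker classes and random geometry. \emph{Ann. Probab.} 15, 1327--1338.

\bibitem{vw} A. W. van der Vaart and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem{ver} R. Vershynin (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem{yang} Y. Yang (2014). A CLT for weighted time-dependent uniform empirical processes. arXiv:1412.8162.

\end{thebibliography}

\section{Appendix}

Notation introduced in each of the two proofs is local to it. The Lebesgue measure of a set $E$ is written $|E|$.

\subsection{Proof of Lemma \ref{majorant}}

\subsubsection*{Construction and part (a)}
Let $k(\tau)=6(\tau-1)(2-\tau)$ on $[1,2]$, and $k=0$ elsewhere. This is a continuous probability density, with mean $3/2$ and maximum $3/2$. For $u\in[0,1]$, put $\bar u=\min(u,1-u)$ and
\[
b_0(u)=\frac{(1+n\bar u)^{1/4}-1}n .
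\]
Direct computation gives
\begin{equation}\label{b0}
b_0(u)\le\min\{\bar u/4,n^{-3/4}\},\qquad|b_0'|\le1/4,\qquad n\int_0^1(b_0')^2du\le1/4 .
\end{equation}
For $\tau\in[1,2]$, the map $\sigma_\tau(u)=u+\tau b_0(u)$ is thus an increasing bijection of $[0,1]$, with derivative in $[1/2,3/2]$.

Let $\tilde F_x(v)=\min\{F_x(v),Kv\}$ for $v\ge0$, and define
\begin{equation}\label{defF}
\bar F_x(u)=\sup_{b\ge b_0(u)}\Big\{\int_1^2\tilde F_x(u+\tau b)k(\tau)\,d\tau-2K(b-b_0(u))\Big\}.
\end{equation}
Taking $b=b_0(u)$ gives (a).

With $b=b_0(u)+w$, the argument of $\tilde F_x$ is $\sigma_\tau(u)+\tau w$ and the penalty is $2Kw$. So $\bar F_x$ is nondecreasing. For $u'<u$, replacing $w$ by $w+\frac32(u-u')$ shows that $\bar F_x(u')\ge\bar F_x(u)-3K(u-u')$. Finally $\bar F_x(1)=1$, and $\bar F_x(0)=0$ because $\tilde F_x(v)\le Kv$.

\subsubsection*{Part (b)}
Let $I(u)=-\Psi'(\Psi^{-1}(u))$. This function is concave and vanishes at $0$, so $I(v)\le(v/u)I(u)$ for $v\ge u$. We prove that
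\begin{equation}\label{lip}
\Big(\int_0^1\frac{(\bar F_x-\bar F_y)^2}{I^2}\,du\Big)^{1/2}\le C_K\frac{|x-y|}{\sqrt n}.
\end{equation}
This implies (b). Indeed, $|\bar F_x-\bar F_y|\le3K\bar u$, so for a polynomial $f$ we may integrate by parts without boundary terms:
\[
\Lambda_f(x)-\Lambda_f(y)=\sqrt n\int_0^1f'(\Psi^{-1}(u))\frac{\bar F_x(u)-\bar F_y(u)}{I(u)}\,du .
\]
It then suffices to apply the Cauchy--Schwarz inequality.

Let $x^\downarrow$ be the nonincreasing rearrangement of $x$. The quantile function of $\tilde F_x$ is $\Psi(z_x(p))$, where
\[
z_x(p)=\min\{x^\downarrow_{\lceil np\rceil},\Psi^{-1}(p/K)\}.
\]
The function $D=|z_x-z_y|$ is bounded, and $\int_0^1D^2dp\le|x-y|^2/n$.

For $\theta\in[0,1]$, put $Q_\theta=\Psi((1-\theta)z_x+\theta z_y)$. This function is nondecreasing, and $Q_\theta(p)\ge p/K$. It is therefore the quantile function of a distribution function bounded by $v\mapsto Kv$. Let $\bar F_\theta$ be obtained from the latter by \eqref{defF}. It equals $\bar F_x$ at $\theta=0$ and $\bar F_y$ at $\theta=1$.

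Fix $u\in(0,1)$. With $\chi(s)=\int_s^\infty k$ and $s(p)=(Q_\theta(p)-u)/b$, we have
\[
\bar F_\theta(u)=\max_{b\ge b_0(u)}A(\theta,b),\qquad A(\theta,b)=\int_0^1\chi(s(p))\,dp-2K(b-b_0(u)).
\]
The function $A$ is continuously differentiable. It is Lipschitz in $\theta$, uniformly in $b\ge b_0(u)>0$, so $\theta\mapsto\bar F_\theta(u)$ is Lipschitz. Take a point $\theta$ of differentiability and a maximizer $b$. Then $\partial_\theta\bar F_\theta(u)=\partial_\theta A(\theta,b)$.

Optimality of $b$ has two consequences. First,
\[
0\le A(\theta,b)\le K(u+\tfrac32b)-2K(b-b_0(u)),
\]
so $b\le3u$. Hence $u\le Q_\theta(p)\le7u$ and $I(Q_\theta(p))\le7I(u)$ whenever $k(s(p))\ne0$. Second, $\partial_bA=b^{-1}\int sk(s)dp-2K\le0$, whether or not $b=b_0(u)$. As $s\ge1$ on the support of $k$,
\begin{equation}\label{mass}
\frac1b\int_0^1k(s(p))\,dp\le2K .
\end{equation}
The first consequence gives
\[
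B_\theta(u):=\frac{|\partial_\theta\bar F_\theta(u)|}{7I(u)}\le\frac1b\int_0^1k(s(p))D(p)\,dp .
\]
For $\lambda>0$, let $\mu_\lambda$ be the image of the measure $D1_{(D>\lambda)}dp$ under $Q_\theta$. Split the last integral according to whether $D\le\lambda$ or not, and use \eqref{mass}. We get
\[
B_\theta(u)\le2K\lambda+3\sup_{v>0}\frac{\mu_\lambda([u,u+v])}v .
\]
By Fubini's theorem, for almost every $\theta$ this holds for almost every $u$ and all $\lambda$. The Hardy--Littlewood weak type inequality yields
\[
\big|\{u:B_\theta(u)>(2K+3)\lambda\}\big|\le\frac C\lambda\int_0^1D1_{(D>\lambda)}\,dp .
\]
Multiplying by $\lambda$ and integrating over $\lambda$, we get $\int B_\theta^2du\le C_K\int D^2dp$. Integration in $\theta$, with Minkowski's inequality, proves \eqref{lip}.

\subsubsection*{The majorant is nearly linear}
Let $x=\xi$. Then the $U_j=\Psi(\xi_j)$ are independent and uniform; let $\nu$ be their empirical measure. Put
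\[
F^\circ(u)=\int_1^2F_\xi(\sigma_\tau(u))k(\tau)\,d\tau=\frac1n\sum_j\chi\Big(\frac{U_j-u}{b_0(u)}\Big),\qquad E=\{\bar F_\xi\ne F^\circ\}.
\]
The function $F^\circ$ is an absolutely continuous distribution function. We claim that
\begin{equation}\label{bad}
\E\exp(n|E|/3)\le C .
\end{equation}

Suppose that $F_\xi(v)\le Kv$ for all $v\ge u$, and that $\nu([u,u+2b])\le2Kb/3$ for all $b\ge b_0(u)$. Then $\tilde F_\xi=F_\xi$ on $[u,\infty)$. Since $sk(s)\le3$, the expression in braces in \eqref{defF} is nonincreasing in $b$. So $u\notin E$.

Consequently, each $u\in E$ lies in an interval $J\subset[0,1)$ with $|J|\ge b_0(u)$ and $\nu(J)\ge K|J|/3\ge16|J|$. Cover $J$ by at most two half-open dyadic intervals of length in $[|J|,2|J|)$. One of them, say $J'$, satisfies
\[
\nu(J')\ge4|J'|,\qquad|J'|\ge b_0(u),\qquad\mathrm{dist}(u,J')\le|J'| .
\]
If $n\bar u\ge15$, then $l=n|J'|\ge1$ and $n\bar u\le(1+l)^4$. So $J'$ belongs to the deterministic family $\mathcal D$ of dyadic intervals of length $l/n$, $l\ge1$, at distance at most $((1+l)^4+l)/n$ from $\{0,1\}$. For each $l$ there are at most $Cl^3$ of them. Hence $\sum_{J'\in\mathcal D}e^{-n|J'|}\le C$.

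Let $\mathcal U$ be the union of the maximal intervals among those $J'\in\mathcal D$ with $\nu(J')\ge4|J'|$. These intervals are disjoint, so $\nu(\mathcal U)\ge4|\mathcal U|$. Moreover $|E|\le30/n+3|\mathcal U|$. For a fixed set $O$, Chernoff's bound gives
\[
\PP(\nu(O)\ge4|O|)\le e^{(e-5)n|O|}\le e^{-2n|O|}.
\]
Summing over all disjoint subfamilies of $\mathcal D$, we obtain
\[
\E e^{n|\mathcal U|}\le\prod_{J'\in\mathcal D}(1+e^{-n|J'|})\le C,
\]
which proves \eqref{bad}.

The probability densities of $\bar F_\xi$ and $F^\circ$ agree almost everywhere outside $E$, and the first is at most $3K$. Their $L^1$ distance is therefore at most $6K|E|$.

\subsubsection*{Parts (c) and (d)}
Let $g=f\circ\Psi^{-1}$ be bounded, and put $g^\circ(v)=\int g(\sigma_\tau^{-1}(v))k(\tau)d\tau$. Since $\int g\,dF^\circ=n^{-1}\sum_jg^\circ(U_j)$, we have
\begin{equation}\label{lin}
\Big|\Lambda_f(\xi)-\frac1{\sqrt n}\sum_j\Big(g^\circ(U_j)-\int_0^1g\Big)\Big|\le6K\sqrt n\,|E|\sup|g| .
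\end{equation}
Moreover $\sup|g^\circ|\le\sup|g|$ and $\int(g^\circ)^2\le\frac32\|f\|_2^2$. By \eqref{b0},
\[
\sqrt n\,\Big|\int_0^1(g^\circ-g)\Big|=\frac32\sqrt n\,\Big|\int_0^1gb_0'\Big|\le\|f\|_2 .
\]

Now let $f$ be arbitrary with $\|f\|_2=1$. Fix $v\ge1$, put $M=\sqrt{n/v}$, and split $f$ into $f_1=f1_{(|f|\le M)}$ and $f_2=f-f_1$. As $\int|f_2|d\gamma\le1/M$, we have $|\Lambda_{f_2}|\le3K\sqrt v$ everywhere. By \eqref{bad}, \eqref{lin} and Bernstein's inequality, with probability at least $1-Ce^{-v}$,
\[
|\Lambda_{f_1}(\xi)|\le C_K\big(1+\sqrt v+Mv/\sqrt n\big)\le C_K\sqrt v .
\]
This proves (c).

If $g$ is Lipschitz, then $\sup|g^\circ-g|=O(n^{-3/4})$, and (d) follows from \eqref{bad} and \eqref{lin}. Such functions are dense in $L^2(0,1)$. The difference in (d) is linear in $f$, and by (c) its $L^2$ norm is at most $C_K\|f\|_2$. So (d) holds for every $f\in L^2(\gamma)$. \qed

\subsection{Proof of Lemma \ref{crowd}}

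Every $N(t,B)$ is at most the number of individuals who realize at least one of the events of $\mathcal E$. This gives the bound $nq$. We may therefore assume that $nq\ge1$, and it suffices to prove the bound $C(1+\log nq)^2$.

For integers $i\ge0$, put
\[
p_i=qe^{-i},\qquad z_i=\Psi^{-1}(p_i)\ge3,\qquad\lambda_i=1+\log_+\frac1{np_i}=1+(i-\log nq)_+ .
\]
Let $\mathcal E_i$ consist of the pairs with $p_{i+1}<\gamma(B)\le p_i$, and let $T_i$ be the set of their indices $t$. For such a pair, $[z_{i+1},\infty)\subset B\subset[z_i,\infty)$. Hence
\begin{equation}\label{env}
\PP\Big(\sup_{T_i}X>z_{i+1}\Big)\le q .
\end{equation}

Fix $i$, and write $p,z,\lambda$ for $p_i,z_i,\lambda_i$. The hazard rate $-\Psi'(x)/\Psi(x)$ is increasing, is at least $x$, and is at most $2x$ for $x\ge1$. It follows that $\lambda\le1+\log(1/\Psi(z))\le z^2$, since the last inequality holds at $z=3$. Put $\varepsilon^2=\lambda/(2z^2)\le1/2$.

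\emph{Step 1: \eqref{env} limits the size of $T_i$.} Let $\Gamma$ be the centered Gaussian process on $T_i$ with covariance $\exp(-d_X^2/(2\varepsilon^2))$. Its metric is of the order of $\min(d_X/\varepsilon,1)$. Let $\xi_0$ be an independent standard normal variable. The process $\sqrt{1-\varepsilon^2}\,\xi_0+\varepsilon\Gamma$ has unit variances, and its covariances are at least $1-d_X^2/2=r$.

Let $\mu$ be a median of the maximum of $\Gamma$ over a finite subset of $T_i$. By Slepian's lemma and \eqref{env},
\[
q\ge\frac12\Psi\Big(\frac{z_{i+1}-\varepsilon\mu}{\sqrt{1-\varepsilon^2}}\Big).
\]
With $a=\Psi^{-1}(2q)\in(0,z)$, this gives $\varepsilon\mu\le z_{i+1}-a+z\varepsilon^2$. The lower bound on the hazard rate yields
\[
z_{i+1}^2-a^2\le2\log(2q/p_{i+1})\le2(i+2),
\]
so $z_{i+1}-a\le2(i+2)/z$. The mean and the median of the maximum differ by at most an absolute constant. Therefore
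\begin{equation}\label{width}
\E\sup_{T_i}\Gamma\le C\,\frac{i+\lambda}{\sqrt\lambda}\le C\sqrt\lambda\,(1+\log nq).
\end{equation}

\emph{Step 2: a smoothed count.} Put $\delta=\lambda/(4z)$. Let $\phi$ be $0$ below $z-\delta$, $1$ above $z$, and linear in between. Define
\[
\zeta_{i,t}=\Big(\Big(\sum_j\phi(X_j(t))^2\Big)^{1/2}-2\sqrt{np}\Big)_+ .
\]
This is a $\delta^{-1}$-Lipschitz function of $\X(t)$. Also $\zeta_{i,t}^2\le(N'-4np)_+$, where $N'$ is binomial with parameters $n$ and $\Psi(z-\delta)\le e^{2z\delta}p=e^{\lambda/2}p$. Hence
\[
\E e^{\lambda\zeta_{i,t}^2/2}\le1+\exp\big\{np\,(e^\lambda-e^{\lambda/2}-2\lambda)\big\}\le1+e^e .
\]
Indeed, if $np\ge1$, then $\lambda=1$ and the exponent is negative. If $np<1$, then $npe^\lambda=e$.

So $\|\zeta_{i,t}\|_{\psi_2}\le C/\sqrt\lambda$. Together with (F2), this gives
\[
\|\zeta_{i,s}-\zeta_{i,t}\|_{\psi_2}\le C\min\Big(\frac{d_X}\delta,\frac1{\sqrt\lambda}\Big)\le\frac C{\sqrt\lambda}\|\Gamma_s-\Gamma_t\|_2 .
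\]
By (F1) and \eqref{width}, for $v\ge1$,
\[
\PP\Big(\sup_{t\in T_i}\zeta_{i,t}>C(1+\log nq+\sqrt v)\Big)\le4e^{-\lambda_iv}.
\]

\emph{Step 3: all levels together.} For $v\ge1$, we have $\sum_ie^{-\lambda_iv}\le(3+\log nq)e^{-v}$. A union bound and an integration in $v$ give
\[
\E\sup_i\sup_{t\in T_i}\zeta_{i,t}^2\le C(1+\log nq)^2 .
\]
Finally, for $(t,B)\in\mathcal E_i$,
\[
N(t,B)\le\big(\zeta_{i,t}+2\sqrt{np_i}\big)^2\le2\zeta_{i,t}^2+8np_i\le2\zeta_{i,t}^2+48n\gamma(B).
\]
This proves the lemma. \qed

\end{document}
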